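# A Short Proof of Local Stability and Instability in GAN Training with Kernel Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a Generative Adversarial Network (GAN) couples two gradient updates, and the coupling can make a natural equilibrium unstable. For kernel discriminators and isolated true points, the main theorem of Becker, Pandit, Rangan and Fletcher relates local stability to the difference between the true and generated mass near each point. This paper gives a short proof of that theorem. The linearized dynamics are those of a damped oscillator, and all four cases follow from the signs of its damping and stiffness matrices. The proof allows unequal masses, anisotropic kernels and infinite-dimensional features. It also gives an explicit step size for stability, and instability at every step size. The printed theorem has three indexing errors. We correct them and show by example that each printed version is false.

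## 1 Introduction

A GAN [6] trains a generator against a discriminator that tries to separate generated samples from true ones. A basic question is whether generated samples placed at the true samples return there after a small perturbation.

Becker et al. [1] study this question in their *Isolated Points Model*, where both distributions are discrete and the kernel does not couple the neighborhoods of different true points. Their main theorem [1, Theorem 1] shows that a true point attracts nearby generated points when it has more mass than they do. It cannot hold two or more generated points whose total mass exceeds its own. For a single generated point, the outcome also depends on the regularization and the ratio of the step sizes.

The proof below rests on one observation. In the small-step limit, the linearized displacement $y$ of the generated points obeys

$$\ddot y+C\dot y+Sy=0$$

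with symmetric matrices $C$ (damping) and $S$ (stiffness). The system is stable when both are positive definite. It is unstable when the stiffness has a negative direction or the total damping is negative.

**Main Contributions**

1. *A shorter proof:* The argument in [1] uses a restricted maximum mean discrepancy (MMD) functional and its critical points, a Schur-complement determinant, a reduction from complex to real roots, and separate root estimates for each case. We replace these with one elimination and three sign tests (Lemma 2). Each case is then a matrix inequality. No result of [1] is used.

2. *A gap removed:* The reduction to real roots [1, Lemma 5] asserts that the real part of a root of the characteristic polynomial is again a root. This is false (Appendix E). Here a scalar quadratic treats real and complex roots together.

3. *A corrected statement:* Parts (b), (c) and (d) are false as printed. Section 3 gives the corrections, which agree with the intermediate estimates in the appendix of [1].

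**Prior work** Linearization of GAN training was developed in [8, 9], among other works. The model and the theorem are due to [1], as are the matrix polynomial $D(s)$ below and the continuity argument in Lemma 2(ii). We do not treat the separate results of [1] on approximate mode collapse and divergence.

The closest later work is [2], by the same authors. It computes the spectrum and step-size thresholds when the generated masses are equal and both kernel curvature matrices equal $\sigma^{-2}I$. It uses the determinant formula of [1] and further block-determinant identities. The proof here needs neither restriction and no determinant.

Pairing a quadratic matrix equation with its eigenvector is a classical device from vibration theory; see [3, 11]. It is also known in that field that indefinite damping can be stable [4], which is the idea behind our last counterexample.

## 2 Isolated Points Model

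We recall the model of [1]. Its regions evolve independently, so we fix one and drop its index.

**True and generated points:** An open region $V\subset\mathbb R^d$ contains one true point $x_*$ of mass $p>0$. It also contains $N\ge1$ generated points $\tilde x_1,\dots,\tilde x_N$ with fixed masses $\tilde p_j>0$. The *mass difference* is

$$\Delta:=p-\sum_{j=1}^N\tilde p_j .$$

**Kernel discriminator:** The discriminator is $f(x,\theta)=\langle a(x),\theta\rangle$, and its kernel is $K(x,x')=\langle a(x),a(x')\rangle$. The parameter $\theta$ lies in the real Hilbert space $\mathcal H$ given by the closed span of $\{a(x):x\in V\}$. This space may be infinite-dimensional, as it is for the radial basis function (RBF) kernel. We write $^\top$ for adjoints.

**Joint updates:** Let $\lambda>0$ be the regularization parameter. Let $\eta>0$ and $\mu\eta>0$ be the discriminator and generator step sizes. The dynamics in $V$ are

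$$\theta^{k+1}=\theta^k+\eta\Big(p\,a(x_*)-\sum_j\tilde p_j\,a(\tilde x_j^k)-\lambda\theta^k\Big),\tag{1a}$$

$$\tilde x_j^{k+1}=\tilde x_j^k+\eta\mu\,\tilde p_j\nabla_x f(\tilde x_j^k,\theta^k).\tag{1b}$$

In a region with no generated points, (1a) alone is a contraction for $\eta<2/\lambda$.

## 3 Behavior Near the True Point

Define the two curvature matrices

$$H:=-\frac{\partial^2K(x,x_*)}{\partial x^2}\bigg|_{x=x_*},\qquad R:=\frac{\partial^2K(x,x')}{\partial x\,\partial x'}\bigg|_{x=x'=x_*}.$$

We make the same assumption as [1].

**Assumption 1.** *The kernel is smooth, $\nabla_xK(x,x_*)=0$ at $x=x_*$, and there are constants $k_1,\dots,k_4>0$ with*

$$k_1I\preceq H\preceq k_2I,\qquad k_3I\preceq R\preceq k_4I .$$

**Theorem 1.** *Suppose Assumption 1 holds, and put every generated point at $x_*$. Exactly one parameter $\theta^*$ makes this configuration an equilibrium of (1). For fixed $\lambda$ and $\mu$:*

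*(a) If $\Delta>0$, the equilibrium is locally exponentially stable for all sufficiently small $\eta$.*

*(b) If $\Delta<0$ and $N\ge2$, it is unstable for every $\eta>0$.*

*(c) If $N=1$ and*

$$\mu\Delta k_2\tilde p_1+\min\{\lambda^2,\ \mu\tilde p_1^2k_3\}>0,\tag{2}$$

*it is locally exponentially stable for all sufficiently small $\eta$.*

*(d) If $N=1$ and*

$$\mu\Delta k_1\tilde p_1+\min\{\lambda^2,\ \mu\tilde p_1^2k_4\}<0,\tag{3}$$

*it is unstable for every $\eta>0$.*

*In (a) and (c), the threshold on $\eta$ depends only on $k_1,\dots,k_4$, $\lambda$, $\mu$ and the masses.*

The proof is in Appendices B and C. The two entries of each minimum have separate roles: $\lambda^2$ decides the sign of the damping, and the other entry decides the sign of the stiffness.

**Relation to the printed statement:** In [1], part (b) is printed with $N\ge1$. This contradicts part (c) for small negative $\Delta$, and the proof in [1] assumes $N\ge2$.

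Also, $k_1$ and $k_2$ are interchanged between (2) and (3). The printed stability and instability conditions can then hold at the same time. In the notation of the appendix of [1], condition (2) is $\lambda>q_2$ and $r_1>\lambda q_2$, while (3) is $\lambda<q_1$ or $r_2<\lambda q_1$. These are the sign conditions on the bounding quadratics derived there. When $k_1=k_2$, as for the RBF kernel, (2) and (3) coincide with the printed conditions.

Appendix E refutes each of the three printed claims, using optimal constants $k_1,\dots,k_4$.

**Exact mode collapse:** The corollary drawn in [1] is unaffected by the corrections.

**Corollary 1.** *Suppose there are $n$ isolated true points satisfying Assumption 1 and $n$ generated points, all of mass $1/n$. For sufficiently small $\eta$, an equilibrium with every generated point at a true point is stable if and only if the two distributions are equal.*

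## 4 Conclusion

Local stability at an isolated true point can be read from two symmetric matrices. Excess true mass makes both positive definite. Excess generated mass, shared among several points, gives negative stiffness to motions that keep their weighted mean fixed. A single point has no such motion, and it remains stable as long as the excess leaves its damping and stiffness positive.

# Appendix

## A Standard Facts on Local Stability

Let $z^*$ be a fixed point of $z^{k+1}=\Phi(z^k)$. It is *stable* if orbits that start sufficiently close to it remain in any prescribed neighborhood, and *unstable* otherwise. It is *locally exponentially stable* if $\|z^k-z^*\|\le M\rho^k\|z^0-z^*\|$ for some $M$, some $\rho<1$ and all nearby $z^0$.

Like [1], we use the textbook linearization principle.

**Lemma 1.** *Let $\Phi$ be $C^2$ near a fixed point $z^*$ in a Banach space, and let $r$ be the spectral radius of $\Phi'(z^*)$. If $r<1$, then $z^*$ is locally exponentially stable. If $r>1$, it is unstable.*

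For the first claim, pass to an equivalent norm in which $\|\Phi'(z^*)\|<1$. The second is [7, Theorem 5.1.5]; see also [5, Section 1.2].

Every feature map of a smooth kernel is smooth as a Hilbert-space-valued map, by repeated application of [10, Lemma 4.34]. Lemma 1 therefore applies to (1).

## B Damping and Stiffness

**Equilibrium.** With all $\tilde x_j=x_*$, update (1a) is stationary exactly when

$$\theta=\theta^*:=\frac{\Delta}{\lambda}\,a(x_*).$$

Then $f(x,\theta^*)=(\Delta/\lambda)K(x,x_*)$. Its gradient at $x_*$ is zero, so (1b) is stationary too. Its Hessian at $x_*$ is $-(\Delta/\lambda)H$.

**Linearization.** Let $G=a'(x_*):\mathbb R^d\to\mathcal H$, so that $G^\top G=R\succ0$. Write $u=\theta-\theta^*$ and $y=(\tilde x_j-x_*)_j\in\mathbb R^{Nd}$. The derivative of (1) at the equilibrium is $I+\eta A$, where

$$A\begin{pmatrix}u\\y\end{pmatrix}=\begin{pmatrix}-\lambda u-By\\ \mu B^\top u-Qy\end{pmatrix},\qquad By:=G\sum_j\tilde p_jy_j,\qquad Q:=\frac{\mu\Delta}{\lambda}\operatorname{diag}(\tilde p_1H,\dots,\tilde p_NH).$$

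The range of $B$ is the $d$-dimensional space $\mathcal G=\operatorname{ran}G$, and $B^\top$ vanishes on $\mathcal G^\perp$. So $A$ is the direct sum of $-\lambda I$ on $\mathcal G^\perp$ and a finite matrix $A_0$ on $\mathcal G\times\mathbb R^{Nd}$.

For $s\ne-\lambda$, the first row of $A_0(u,y)=s(u,y)$ gives $u=-By/(s+\lambda)$. Substituting this in the second row shows that $s$ is an eigenvalue of $A_0$ exactly when the matrix

$$D(s):=(s+\lambda)(sI+Q)+\mu B^\top B=s^2I+sC+S\tag{4}$$

is singular. Here the damping and stiffness are the real symmetric matrices

$$C:=\lambda I+Q,\qquad S:=\lambda Q+\mu B^\top B .$$

**Lemma 2.**

*(i) Suppose $C\succeq cI$ with $c>0$, and $S\succ0$. Then the equilibrium is locally exponentially stable whenever*

$$\eta<\min\{2/\lambda,\ 2/\|C\|,\ c/\|S\|\}.\tag{5}$$

*(ii) If $S$ has a negative eigenvalue, the equilibrium is unstable for every $\eta>0$.*

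*(iii) If $N=1$ and $\operatorname{tr}C<0$, the equilibrium is unstable for every $\eta>0$.*

*Proof.* (i) By Lemma 1, it suffices to show that $|1+\eta s|<1$ on the finite spectrum of $A$. This is clear for $s=-\lambda$. Otherwise $D(s)v=0$ for some complex unit vector $v$. Multiplying by $v^*$ gives

$$s^2+\beta s+\gamma=0,\qquad \beta:=v^*Cv>0,\quad \gamma:=v^*Sv>0 .$$

If $s$ is real, then $-\beta<s<0$, and $\eta\beta<2$ by (5). If $s$ is not real, then $|1+\eta s|^2=1-\eta\beta+\eta^2\gamma$, and $\eta\gamma<\beta$ by (5). In both cases $|1+\eta s|<1$.

For (ii) and (iii), it suffices to find an eigenvalue with $\operatorname{Re}s>0$, since then $|1+\eta s|>1$ for every $\eta>0$.

(ii) For real $s$, the smallest eigenvalue of $D(s)$ is continuous in $s$. It is negative at $s=0$ and positive for large $s$, so it vanishes at some $s>0$.

(iii) The eigenvalues of $A_0$ sum to $\operatorname{tr}A_0=-\lambda d-\operatorname{tr}Q=-\operatorname{tr}C>0$. ∎

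## C Proof of Theorem 1

Appendix B gives the existence and uniqueness of $\theta^*$. It remains to check signs.

**Case (a).** Here $Q\succ0$, so $C\succeq\lambda I$ and $S\succ0$. Apply Lemma 2(i).

**Case (b).** Here $Q\prec0$. Take a nonzero $e\in\mathbb R^d$ and let $y=(\tilde p_2e,-\tilde p_1e,0,\dots,0)$. Then $By=0$, so $y^\top Sy=\lambda y^\top Qy<0$. Apply Lemma 2(ii).

**Cases (c) and (d).** When $\Delta>0$, part (c) follows from (a) and condition (3) cannot hold. So assume $\Delta\le0$, which gives $\Delta k_2I\preceq\Delta H\preceq\Delta k_1I$. For $N=1$,

$$\lambda C=\lambda^2I+\mu\Delta\tilde p_1H,\qquad S=\mu\tilde p_1^2R+\mu\Delta\tilde p_1H.\tag{6}$$

Condition (2) makes both matrices positive definite, so Lemma 2(i) applies. Condition (3) makes at least one of them negative definite, so Lemma 2(ii) or (iii) applies.

In (a) and (c), the quantities $c$, $\|C\|$ and $\|S\|$ in (5) are bounded in the required directions in terms of $k_1,\dots,k_4$, $\lambda$, $\mu$ and the masses. This gives the last assertion. ∎

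## D Proof of Corollary 1

Isolation makes the feature spaces of different regions orthogonal. Near the equilibrium, the dynamics are therefore a product of the systems (1), together with multiplication by $1-\eta\lambda$ on any remaining component of $\theta$.

If the distributions are equal, every region has $N=1$ and $\Delta=0$, so Theorem 1(c) gives stability. Otherwise some region has $N\ge2$ and $\Delta=(1-N)/n<0$, so Theorem 1(b) gives instability. ∎

## E Counterexamples to the Printed Statement

This appendix is not needed for the proof of Theorem 1.

Any pair $H,R\succ0$ is realized at $x_*=0$ by the features

$$a(x)=\big(1-\tfrac12x^\top Hx,\ R^{1/2}x\big).$$

When $H=R$, one may instead use the Gaussian kernel $\exp(-\tfrac12(x-x')^\top H(x-x'))$.

Take $N=1$, $p=\tfrac14$, $\tilde p_1=\tfrac12$ and $\lambda=\mu=1$. Then $\Delta=-\tfrac14$, and (6) becomes

$$C=I-\tfrac18H,\qquad S=\tfrac14R-\tfrac18H .$$

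In each example, $k_1,\dots,k_4$ are the extreme eigenvalues of $H$ and $R$.

**Printed part (b).** Let $d=1$ and $H=R=1$. Then $C=\tfrac78$ and $S=\tfrac18$. By Lemma 2(i), the equilibrium is stable for small $\eta$, although $\Delta<0$.

**Printed part (c).** Let $H=R=\operatorname{diag}(1,16)$. The printed stability condition holds:

$$\mu\Delta k_1\tilde p_1+\min\{\lambda^2,\mu\tilde p_1^2k_3\}=-\tfrac18+\tfrac14>0 .$$

But $\operatorname{tr}C=-\tfrac18$, so the equilibrium is unstable by Lemma 2(iii).

This example also refutes [1, Lemma 5], which infers stability when all real roots of $\det D$ are negative. Indeed,

$$\det D(s)=\big(s^2+\tfrac78s+\tfrac18\big)\big(s^2-s+2\big)$$

has only negative real roots, yet it has two complex roots with real part $\tfrac12$.

**Printed part (d).** Let

$$H=\begin{pmatrix}4&0\\0&10\end{pmatrix},\quad R=\begin{pmatrix}10&4\\4&13\end{pmatrix},\qquad\text{so that}\qquad C=\begin{pmatrix}\frac12&0\\0&-\frac14\end{pmatrix},\quad S=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

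The printed instability condition holds:

$$\mu\Delta k_2\tilde p_1+\min\{\lambda^2,\mu\tilde p_1^2k_4\}=-\tfrac54+1<0 .$$

However,

$$\det D(s)=s^4+\tfrac14s^3+\tfrac{31}8s^2+\tfrac12s+3 .$$

By the Routh–Hurwitz criterion, a quartic $s^4+b_1s^3+b_2s^2+b_3s+b_4$ with positive coefficients has all its roots in the open left half-plane if $b_1b_2b_3>b_3^2+b_1^2b_4$. Here the inequality reads $\tfrac{31}{64}>\tfrac{28}{64}$. Thus every point $s$ of the spectrum of $A$ has $\operatorname{Re}s<0$, and $|1+\eta s|<1$ for small $\eta$. The equilibrium is stable by Lemma 1.

**A case where printed part (d) holds.** The last example needs $H$ and $R$ not to commute. Suppose that they commute, as they do for translation-invariant kernels, where $H=R$. Suppose also that $k_2=\|H\|$, and let $v$ be a common eigenvector with $Hv=k_2v$. Then $D(s)v=(s^2+\beta s+\gamma)v$ for real $\beta,\gamma$. By (6), the printed condition forces $\beta<0$ or $\gamma<0$. Either inequality gives a root with positive real part, and hence instability.
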